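# Wash Trading in Socially Optimal Prediction Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schoenebeck, Yu and Yu designed prediction markets that induce socially optimal effort without knowing the agents' signal distribution or costs. These markets also pay for noise: two uninformed accounts whose reports cancel both profit in expectation. We ask whether any socially optimal market avoids this. We study markets in which agents report only their signals and silent agents are neither paid nor charged. Information is valued by any real-valued strictly proper scoring rule, or by the logarithmic rule.

With three or more identical agents the answer is no, even if rewards need only stay within a finite factor of marginal values. If signals are never conclusive, we construct such a market with unbounded payments, and prove that bounded payments cannot suffice. For heterogeneous agents, a binary outcome and a continuous scoring rule, we show in a discrete-time model that social optimality forces their payment rule on all non-conclusive reports. When reports are public, a lone trader can therefore sometimes profit from a false report that another trader corrects.

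## 1 Introduction

A prediction market should pay for information and nothing else. Hanson's market scoring rules [8] pass a basic test of this: a trader who moves the price, and at once moves it back from a second account, nets zero. Such *wash trades* are easy to place wherever accounts are cheap.

Schoenebeck, Yu and Yu [13] showed that these markets have a different defect. They reward being first, and the resulting race can consume the whole value of the information. Their Fair Prediction Market (FPM) and Marginal Value Prediction (MVP) market instead pay each agent the score that would be lost if his report were deleted. Effort is then socially optimal, although the principal knows neither how good the signals are nor what they cost.

However, these markets fail the wash test. Let one account report strong evidence for an event and another report equally strong evidence against it. The forecast does not change. Yet deleting either report would ruin the forecast, so each account is paid for repairing the other. The analysis in [13] allows one report per agent and so does not meet this problem.

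### 1.1 Our Contribution

We ask: *can a market induce socially optimal effort without paying for wash trades?*

There appears to be much room for a repair. With identical agents, optimal effort fixes only one number per environment, the expected reward for a signal. A market may spread this reward over report profiles in many ways, and may fine agents who disagree.

We show that this room does not suffice. A truthful market that deters wash trades, and overpays by at most a fixed factor, can reward a signal only in proportion to the uncertainty left when the other agents *agree*. An accurate signal is valuable mostly when they *disagree*. Table 1 gives the resulting answer.

**Table 1.** Is there a socially optimal, wash-proof market for identical agents in a single batch?

| Agents | Signals | Payments | Answer |
|---|---|---|---|
| $n\ge3$ | all | unrestricted | No (Theorem 4.1) |
| $n\ge3$ | never conclusive | bounded | No (Theorem 4.1) |
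| any $n$ | never conclusive | unrestricted | Yes (Theorem 4.6) |
| $n=2$; quadratic rule, uniform prior | all | bounded | Yes (Proposition 4.7) |

The failure has a welfare cost. As $n$ grows, truthful wash-proof markets that overpay by at most a fixed factor lose all of the welfare in the worst case (Theorem 4.2).

For heterogeneous agents and a continuous scoring rule, we show that every socially optimal market pays as the MVP market does on non-conclusive reports (Theorem 5.1). It then inherits a second attack, which needs no false name (Corollary 5.2).

### 1.2 Related Works

The FPM payment has the form of Conitzer's pivotal information mechanism [3], which he characterizes by axioms on how payments decompose. Theorem 5.1 derives it from incentives, in the spirit of Green and Laffont [6]. The principle that efficient investment requires marginal rewards is known [9]; Lemma 2.2 is its version for this model.

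The closest impossibility result is that of Yokoo, Sakurai and Matsubara [14]: no efficient combinatorial auction is false-name-proof. We compare it with ours in Section 5.3. Han et al. [7] study payments that resist copies of a player's data. Leave-one-out payments are safe against such copies, but not against cancelling reports.

In elicitation, Lambert et al. [11] give sybilproof wagering mechanisms. Chun and Shachter [2] show that forecasters who disagree can arbitrage scoring rules, and Neyman and Roughgarden [12] construct strictly proper contracts without such arbitrage. Jurca and Faltings [10] deter false names when the signal distribution is known. None of these works asks for socially optimal effort. Our positive result uses zero-mean side bets, an idea due to Crémer and McLean [4].

Chen et al. [1] show that the logarithmic market scoring rule has a truthful perfect Bayesian equilibrium for conditionally independent signals. Corollary 5.2 shows that socially optimal markets can lose this property.

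### 1.3 Outline

Section 2 sets up the model, and Section 3 describes the two attacks. Section 4 treats the single batch model and Section 5 the sequential model. Three proofs are in the appendix.

## 2 Preliminaries

There is a principal (she) and $n$ risk-neutral agents (he). The outcome is $Y\in\{0,1\}$, with known prior $\pi_y=\Pr[Y=y]>0$.

### 2.1 Information Structure

Signals are informative, take finitely many values, and are i.i.d. given $Y$. We write $\nu$ for their distribution and identify a signal with its log-likelihood ratio in $[-\infty,\infty]$. A signal is *conclusive* if this ratio is infinite. Signals with sum $x$ give $Y=1$ the posterior probability
$$p(x)=\frac{\pi_1e^x}{\pi_0+\pi_1e^x}.$$

**Example 2.1.** For $0<\beta<1/2$, let $\nu_\beta$ describe a bit that equals $Y$ with probability $1-\beta$. Its signals are $\pm\ln\frac{1-\beta}{\beta}$.

### 2.2 Scoring Rules

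A forecast $p$ is worth $S(p,Y)$. Throughout, $S$ is strictly proper, and is either real-valued, as in [13], or the logarithmic rule. Let
$$D(p,p')=\mathbb E_{Y\sim p}[S(p,Y)-S(p',Y)],\qquad H(p)=\mathbb E_{Y\sim p}[S(Y,Y)-S(p,Y)].$$
We use these standard facts (see [5]): $S(\cdot,1)$ is strictly increasing, $H$ is concave and nonnegative, and $D(p,p')$ is positive for $p'\ne p$ and grows as $p'$ moves away from $p$.

For real-valued $S$, properness gives $H(\epsilon)\le\epsilon\,(S(1,1)-S(0,1))$, and similarly near $1$. So in all cases $H$ is continuous on $[0,1]$, and
$$H(\epsilon)+H(1-\epsilon)=O(\epsilon\log(1/\epsilon))\quad\text{as }\epsilon\to0.\tag{1}$$

### 2.3 The Mechanism Design Problem

An agent who spends effort $c$ obtains his signal with probability $q=F(c)$, independently of everything else. The *access function* $F:[0,\infty)\to[0,1]$ satisfies $F(0)=0$ and $F''<0$. An *environment* is a pair $(\nu,F)$.

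Let $v_k$ be the expected gain in score from $k$ signals. The social welfare at common effort $c$ is
$$W(c)=\sum_{k}\binom nk q^k(1-q)^{n-k}v_k-nc .$$
Let $X_i$ be agent $i$'s signal, and $X_{-i}$ the sum of the signals that the others obtain. The *marginal value* of a signal is
$$\Delta(\nu,q)=\mathbb E\big[H(p(X_{-i}))-H(p(X_i+X_{-i}))\big]=\mathbb E\,D\big(p(X_i+X_{-i}),p(X_{-i})\big).$$
Differentiation gives $W'(c)=n\,(F'(c)\Delta(\nu,q)-1)$.

Each agent reports some $b_i\in[-\infty,\infty]$ or stays silent. A *market* specifies payments $r_i(b,y)$, which may depend on $n$, $\pi$ and $S$, but not on the environment. **A silent agent's payment is zero.** Payments are real, except that $-\infty$ is allowed when some report rules out $y$. We assume neither anonymity nor continuity, and identify random payments with their means.

*Truthful reporting* means reporting one's signal, and staying silent without one. Let $\rho_i(\nu,q)$ be agent $i$'s expected payment under truthful reporting, given that he has a signal. Let $\rho$ be the average of the $\rho_i$. A market is:

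- **truthful** if, for all $\nu$ and $q\in(0,1)$, truthful reporting is a best response to itself;
- **socially optimal** if, in every environment, some maximizer of $W$ together with truthful reporting is a Bayesian Nash equilibrium;
- **wash-proof** if, for all $\nu$ and $q\in(0,1)$, no two agents without signals can get a positive total expected payment from finite reports while the others are truthful.

**Lemma 2.2 (Marginal Rewards).** *For every $\nu$ and $q\in(0,1)$, some access function makes $q$ the unique optimum. A socially optimal market is truthful and has $\rho_i=\Delta$ for all $i$. The converse holds if all payments are real. These statements hold for each $\nu$ separately.*

The proof is in Appendix A.

## 3 Limitations of Marginal Value Markets

### 3.1 Wash Trades

Counting silence as $0$, the FPM pays
$$r_i^{\rm F}(b,y)=S\Big(p\big(\textstyle\sum_j b_j\big),y\Big)-S\Big(p\big(\textstyle\sum_{j\ne i}b_j\big),y\Big).$$
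It is truthful and socially optimal [13].

Suppose that no signal is conclusive, two uninformed accounts report $x$ and $-x$, and the honest reports sum to $X$. The pair expects
$$\mathbb E\big[D(p(X),p(X-x))+D(p(X),p(X+x))\big]>0 .$$
For the quadratic rule $S(p,y)=-(y-p)^2$, this tends to $\mathbb E[p(X)^2+(1-p(X))^2]\ge1/2$ as $x\to\infty$. Learning the outcome itself is worth at most $1/4$.

### 3.2 Corrected Reports

Now let reports be accepted at dates $1,\dots,T$. Each agent may report once and sees the reports of earlier dates. The forecast after date $t$ has weight $h_t>0$. Let $B_t$ be the sum of the reports through date $t$, and $B_t^{-i}$ the same sum without agent $i$. The MVP market pays
$$r_i^{\rm M}=\sum_t h_t\big[S(p(B_t),y)-S(p(B_t^{-i}),y)\big].$$

Here another trader may supply the second half of a wash trade out of self-interest. Call an equilibrium *sequentially rational* if agents also best respond after unexpected reports, holding some conjecture about the reporter's signal.

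**Proposition 3.1.** *Let $n=T=2$ and $h_2>h_1$, and let $S$ be continuous on $(0,1)$. There are $\xi,\bar q>0$ with the following property. If signals are $\pm\xi$, arrive only at date $1$, and $F\le\bar q$, then the MVP market has no sequentially rational equilibrium with truthful reporting at date $1$.*

*Proof.* Let agent 1, without a signal, report $x\in\{1,-1\}$ at date 1. With probability at least $1-\bar q$, agent 2 has no signal and has not reported. Whatever he conjectures, his belief is $p(\theta)$ with $|\theta|\le\xi$. By strict properness he reports $\theta-x$ at date 2. Agent 1 then receives
$$h_1\big[S(p(x),Y)-S(p(0),Y)\big]+h_2\big[S(p(\theta),Y)-S(p(\theta-x),Y)\big].$$
His payment in the remaining event is bounded. So as $\xi,\bar q\to0$, his expected payment tends, uniformly in $\theta$, to
$$h_2D(p(0),p(-x))-h_1D(p(0),p(x)).$$
The sum of this over $x=\pm1$ is positive, so one of the two reports beats silence. ∎

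The condition $h_2>h_1$ is natural when date 2 comes soon after date 1. The proposition does not contradict [13], whose equilibrium notion constrains only histories of positive probability. Hiding reports from traders stops this attack, but does not stop wash trades.

## 4 Single Batch Model

### 4.1 Theorems

**Theorem 4.1.** *Let $n\ge3$ and $1\le C<\infty$. No truthful wash-proof market satisfies $\Delta/C\le\rho\le C\Delta$ for all $\nu$ and $q\in(0,1)$. In particular, no socially optimal market is wash-proof.*

*For markets with bounded payments, both statements remain true when all requirements are imposed only for $\nu$ without conclusive signals.*

The theorem extends to any finite outcome space. Consider signals about one fixed nontrivial event, and average payments and scores over the outcomes inside and outside it.

A *truthful equilibrium* below has common effort and truthful reporting.

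**Theorem 4.2.**

*(a) For $n\ge3$ there is $\epsilon=\epsilon(n,\pi,S)>0$ such that every truthful wash-proof market has an environment where all truthful equilibria have welfare at most $\max W-\epsilon$.*

*(b) Fix $C$. For each $n$, take a truthful wash-proof market with $\rho\le C\Delta$ everywhere. Let the signals be $\nu_\beta$ with $\beta=\frac12-n^{-1/4}$, and let $F(c)=1-e^{-n^2c}$. As $n\to\infty$, the optimal welfare tends to $H(\pi_1)$, the value of knowing the outcome. Every truthful equilibrium has welfare at most $o(1)$.*

We prove Theorem 4.2 in Appendix B.

### 4.2 Intuition and Proof

We mix the noisy signals of Example 2.1 with conclusive ones. The conclusive signals absorb all leftover probability, so the frequencies of the two noisy signals can be varied independently. The profit from a wash trade turns out to be a divergence in these two frequencies. Integrating it over a square compares the noisy environment with environments where agents never disagree.

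The hypotheses of Theorem 4.1 survive averaging a market over all relabelings of the agents, and $\rho$ does not change. So we may assume the market is anonymous.

Fix $\beta$ and let $x=\ln\frac{1-\beta}\beta$. We use four types: $+$ and $-$ for the signals $\pm x$, $\bot$ for no signal, and $*$ for the conclusive signal that matches $Y$. Put
$$\ell_1(+)=\ell_0(-)=1-\beta,\qquad \ell_0(+)=\ell_1(-)=\beta,\qquad \ell_y(\bot)=1 .$$
For $a=(a_+,a_-,a_\bot)$, let $m_y(a)=\sum_z a_z\ell_y(z)$. Given $Y=y$, an agent has type $z\in\{+,-,\bot\}$ with probability $a_z\ell_y(z)$, and type $*$ with probability $1-m_y(a)$. Each point of the open set
$$\mathcal A=\{a>0:\ m_0(a)<1,\ m_1(a)<1\}$$
describes a valid pair $(\nu,q)$, with $q=1-a_\bot$. The pair $(\nu_\beta,q)$ is the boundary point $(q,q,1-q)$.

On these types the market is a finite *table* $r(z;B,y)$, where $z\in\{+,-,*\}$ and $B$ is the multiset of the other $n-1$ reports. Let $R_y(z;a)$ be the expected payment for report $z$ given $Y=y$, when the others are truthful. It is a polynomial in $a$ of degree at most $n-1$. Define
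$$U_\pm(a)=\sum_y\pi_y\ell_y(\pm)R_y(\pm;a).$$
Then
$$(1-a_\bot)\rho(a)=a_+U_+(a)+a_-U_-(a)+\sum_y\pi_y(1-m_y(a))R_y(*;a).\tag{2}$$

Call a table *$C$-admissible* if the following hold for all $a\in\mathcal A$:

- **(A1)** $R_y(*;a)\ge\max\{0,R_y(+;a),R_y(-;a)\}$ for both $y$.
- **(A2)** $U_+(a)\ge0$ and $U_-(a)\ge0$.
- **(A3)** $\rho(a)\le C\Delta(a)$.
- **(A4)** Two uninformed agents who report $+$ and $-$ expect at most $0$ in total.

Truthfulness implies (A1) and (A2), and wash-proofness implies (A4).

Let $\bar H(a)=\mathbb E\,H(p(X_{-i}))$, so that $\Delta\le\bar H$. Profiles containing $*$ contribute nothing to it. Hence $\bar H$ is a homogeneous polynomial of degree $n-1$ with nonnegative coefficients. Finally, under $(\nu_\beta,q)$, let
$$\Gamma(\beta,q)=\mathbb E\big[H(p(X_{-i}))\cdot\mathbf 1\{\text{the others do not hold signals of both signs}\}\big].$$

**Lemma 4.3 (Redundancy).** *In a $C$-admissible table, $r(z;B,y)=0$ whenever $B$ contains $*$. Moreover, $U_\pm\le C\bar H$ on $\mathcal A$.*

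**Lemma 4.4 (Unanimity).** *A $C$-admissible table has $\rho(\nu_\beta,q)\le2Cn^2\,\Gamma(\beta,q)$ for all $q\in(0,1)$.*

**Lemma 4.5 (Ties).** *If $n\ge3$, then $\inf_{\beta,q}\Gamma(\beta,q)/\Delta(\nu_\beta,q)=0$.*

*Proof of Theorem 4.1.* By Lemma 4.5, choose $\beta$ and $q$ with $2C^2n^2\Gamma<\Delta$. A market with the stated properties has a $C$-admissible table for this $\beta$. Lemma 4.4 gives $\rho(\nu_\beta,q)<\Delta(\nu_\beta,q)/C$, a contradiction. The claim about social optimality follows from Lemma 2.2.

Now suppose that payments are bounded and the requirements hold only without conclusive signals. Replace $*$ by the finite signals $\pm K$. Along some sequence $K\to\infty$, the finitely many payments on $\{\bot,\pm x,\pm K\}^n\times\{0,1\}$ converge. Their limits define a table, which agrees with the market on $\{\bot,\pm x\}^n$.

Fix $a\in\mathcal A$ and let $\delta=1/(1+e^K)$. Give $+K$ the probabilities $(w_+\delta,\,w_+(1-\delta))$ under $Y=0,1$, and give $-K$ the probabilities $(w_-(1-\delta),\,w_-\delta)$. The two normalization equations have a solution $(w_+,w_-)$ tending to $(1-m_1(a),1-m_0(a))$, so it is positive for large $K$.

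Since payments are bounded and $H$ is continuous, the requirements for these distributions converge to (A1)–(A4) at $a$. The limit table is thus $C$-admissible, and we get the same contradiction. ∎

*Proof of Lemma 4.3.* Fix $a\in\mathcal A$ and apply (2) at $\epsilon a$, for $0<\epsilon\le1$. By (A2) and (A3),
$$\sum_y\pi_y(1-\epsilon m_y(a))R_y(*;\epsilon a)\le C\epsilon^{n-1}\bar H(a).\tag{3}$$
Both terms on the left are nonnegative by (A1), so $R_y(*;\epsilon a)=O(\epsilon^{n-1})$.

By (A1), $R_0(+;\epsilon a)$ and $R_1(+;\epsilon a)$ are bounded above by $O(\epsilon^{n-1})$. By (A2), a fixed positive combination of them is nonnegative. So both are $O(\epsilon^{n-1})$ in absolute value. The same holds for the report $-$.

Group the profiles $B$ by their number $k$ of entries other than $*$:
$$R_y(z;a)=\sum_{k=0}^{n-1}P_k(a)\,(1-m_y(a))^{n-1-k}.\tag{4}$$
Here $P_k$ is homogeneous of degree $k$. Each such $B$ gives one monomial of $P_k$, whose coefficient is a positive multiple of $r(z;B,y)$.

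Suppose the least $k$ with $P_k\not\equiv0$ is below $n-1$. Choose $a\in\mathcal A$ with $P_k(a)\ne0$. Then $R_y(z;\epsilon a)\sim\epsilon^kP_k(a)$, which is not $O(\epsilon^{n-1})$. This proves the first claim.

In particular, each $R_y(z;\cdot)$ is homogeneous of degree $n-1$. Dividing (3) by $\epsilon^{n-1}$ and letting $\epsilon\to0$ gives $\sum_y\pi_yR_y(*;a)\le C\bar H(a)$. The second claim follows from (A1) and $\ell_y\le1$. ∎

*Proof of Lemma 4.4.* By Lemma 4.3, summing over ordered profiles,
$$U_+(a)=\sum_y\pi_y\ell_y(+)\sum_{B\in\{+,-,\bot\}^{n-1}}r(+;B,y)\prod_j a_{B_j}\ell_y(B_j).$$
We have $\ell_y(+)\ell_y(-)=\beta(1-\beta)$ for both $y$. Therefore
$$\frac{\partial U_+}{\partial a_-}=(n-1)\beta(1-\beta)\sum_y\pi_y\sum_{B\in\{+,-,\bot\}^{n-2}}r\big(+;(-,B),y\big)\prod_j a_{B_j}\ell_y(B_j).$$
The double sum is the expected payment of the account that reports $+$ in a wash trade, because the omitted profiles contain $*$ and pay nothing. The same computation applies to the other account. So (A4) says that
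$$\frac{\partial U_+}{\partial a_-}+\frac{\partial U_-}{\partial a_+}\le0 .\tag{5}$$

By continuity, (5) and $0\le U_\pm\le C\bar H$ hold on the closure of $\mathcal A$. Fix $a_\bot=1-q$ and drop it from the notation. The square $[0,q]^2$ lies in this closure, and integrating (5) over it gives
$$\int_0^q\big[U_+(s,q)+U_-(q,s)\big]ds\le\int_0^q\big[U_+(s,0)+U_-(0,s)\big]ds .$$
The right side is at most $Cq\,[\bar H(q,0)+\bar H(0,q)]\le2Cq\,\Gamma(\beta,q)$.

Let $P(s)$ be the integrand on the left. It is nonnegative on $[0,q]$ and has degree at most $n-1$. By (2), $P(q)=\rho(\nu_\beta,q)$.

Expand $P$ in the Legendre polynomials $L_k$ of $[0,q]$. These are orthogonal, with $L_k(q)=1$, $|L_k|\le1$ and $\int_0^qL_k^2=q/(2k+1)$. Thus
$$P(q)=\sum_{k=0}^{n-1}\frac{2k+1}q\int_0^qPL_k\le\frac{n^2}q\int_0^qP\le2Cn^2\,\Gamma(\beta,q).\qquad∎$$

*Proof of Lemma 4.5.* Both quantities are polynomials in $q$, so it suffices to take $q=1$ and let $\beta\to0$. If the others agree, then $X_{-i}=\pm(n-1)x$. By (1),
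$$\Gamma(\beta,1)=O\big(\beta^{n-1}\log(1/\beta)\big).$$

To bound $\Delta$ from below, we restrict the expectation of $D\ge0$ to a tie.

- If $n$ is odd, the other $n-1$ signals tie with probability $\Omega(\beta^{(n-1)/2})$. Given this event, the marginal value tends to $H(\pi_1)>0$.
- If $n$ is even, all $n$ signals tie with probability $\Omega(\beta^{n/2})$. On this event the divergence is $D(p(0),p(\pm x))\ge D(p(0),p(\pm1))>0$, once $x\ge1$.

So $\Delta(\nu_\beta,1)=\Omega(\beta^{\lfloor n/2\rfloor})$. For $n\ge3$ we have $\lfloor n/2\rfloor<n-1$. ∎

### 4.3 Mechanisms for the Remaining Cases

Suppose signals are never conclusive. Then there is a bet on a report that is fair whenever the report is honest, whatever $\nu$ is. For a finite report $b$, let
$$Z(b,1)=\frac{\pi_1}{p(b)}-1,\qquad Z(b,0)=\frac{\pi_0}{1-p(b)}-1,\qquad \chi(b)=\sum_y\pi_yZ(b,y).$$
Here $\chi(b)$ is a chi-squared divergence, which is positive for $b\ne0$. For real-valued $S$, let $M(b)=\sup S-\inf S$; this is finite because each $S(\cdot,y)$ is monotone. For the logarithmic rule, let $M(b)=|b|$.

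> **Mechanism 1 (Joint Liability Market).** Accept only finite reports, and treat the report $0$ as silence. Pay each agent who is not silent
> $$r_i=r_i^{\rm F}(b,y)-\frac{M(b_i)}{\chi(b_i)}\sum_{j\ne i}Z(b_j,y).$$

**Theorem 4.6.** *For every $n$, Mechanism 1 is socially optimal in environments without conclusive signals. In these environments, no set of uninformed agents, of any size, has a positive total expected payment while the others are truthful.*

*Proof.* For an honest signal $b$, we have $Z(b,y)+1=\Pr[b]/\Pr[b\mid y]$. No signal is conclusive, so $\mathbb E[Z(X_j,y)\mid Y=y]=0$ for both $y$. Against truthful opponents, every report therefore has the same expected payment as in the FPM. Lemma 2.2 gives social optimality.

Let a set $J$ of uninformed agents make nonzero reports. If $|J|=1$, truthfulness applies. Otherwise, write $M_i=M(b_i)$. By the AM–GM inequality, the members' total expected charge is
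$$\sum_{i\in J}\sum_{j\in J\setminus i}M_i\frac{\chi(b_j)}{\chi(b_i)}\ \ge\ \sum_{i\in J}\sum_{j\in J\setminus i}\sqrt{M_iM_j}.$$
It remains to show that $\mathbb E\,r_i^{\rm F}\le\sum_{j\in J\setminus i}\sqrt{M_iM_j}$. For real-valued $S$ this is immediate.

For the logarithmic rule, $S(p(\cdot),y)$ is $1$-Lipschitz, so $r_i^{\rm F}\le|b_i|$. By properness, deleting all of $J$'s reports from the first term of $r_i^{\rm F}$ does not lower its expectation. The Lipschitz bound then gives $\mathbb E\,r_i^{\rm F}\le\sum_{j\in J\setminus i}|b_j|$. The smaller of these two bounds is at most
$$\sum_{j\in J\setminus i}\min(|b_i|,|b_j|)\le\sum_{j\in J\setminus i}\sqrt{M_iM_j}.\qquad∎$$

Mechanism 1 has unbounded payments, which Theorem 4.1 shows is unavoidable for $n\ge3$. It gives no guarantee against coalitions that hold signals.

The hypothesis $n\ge3$ also cannot be dropped.

**Proposition 4.7.** *For $n=2$, the quadratic rule and the uniform prior, some market with bounded payments is socially optimal and wash-proof.*

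The construction is in Appendix C. Its equilibrium is not strict.

## 5 Sequential Model

We return to the dates of Section 3.2 and let agents differ. Agent $j$ has his own signal distribution $\nu_j$, access function $F_j$ and date $t_j$. His signal arrives at date $t_j$ with probability $q_j=F_j(c_j)$, and otherwise never arrives. Signals remain independent given $Y$. Payments may depend on the reports, their dates and the outcome. Silent agents still get zero.

A market is *socially optimal for heterogeneous agents* if every such environment has a Nash equilibrium with two properties. The effort profile maximizes welfare. On the equilibrium path, agents report their signals on arrival and are otherwise silent.

The MVP market qualifies. When the others ignore earlier reports, an agent's utility differs from welfare by a term that he cannot affect.

### 5.1 Theorem

**Theorem 5.1.** *Let $S$ be continuous on $(0,1)$. For any $n$ and $T$, a market that is socially optimal for heterogeneous agents pays exactly $r_i^{\rm M}$, for both outcomes, on every profile without conclusive reports.*

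With $T=1$, this shows that the two-agent exception of Proposition 4.7 disappears when agents may differ.

**Corollary 5.2.** *Under the hypotheses of Proposition 3.1, its conclusion holds for every market that is socially optimal for heterogeneous agents.*

### 5.2 Intuition and Proof

Varying an agent's own signal distribution determines his expected payment under each outcome. Varying the others' distributions, with conclusive signals absorbing the leftover probability, then determines each individual payment.

*Proof of Theorem 5.1.* Fix dates, distributions $\nu_j$ and probabilities $q_j\in(0,1)$.

*Step 1: rewards.* Let $F_j$ be the inverse of
$$\kappa_j(s)=\frac{e^{K(s-q_j)}-e^{-Kq_j}}{K(1-s)},\qquad 0\le s<1 .$$
This is a valid access function. As $K\to\infty$, we have $\kappa_j(q_j)\to0$, and $\kappa_j(s)\to\infty$ for $s>q_j$. The expected value of information is multi-affine in the arrival probabilities and strictly increasing on $[0,1)^n$. So the optimal probabilities converge to $(q_j)_j$.

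At an interior optimum $s$, the planner's first-order condition equates $\kappa_i'(s_i)$ with the MVP reward for a signal. Agent $i$'s condition equates it with the given market's reward. Taking limits, the two rewards agree at $(q_j)_j$.

Also, no agent gains by staying silent or by imitating another finite signal in his support. These deviations stay on the equilibrium path, so the others remain truthful. The resulting inequalities pass to the limit as well.

*Step 2: payments given the outcome.* Hold the others' parameters fixed. Let $R_y(x)$ be $i$'s expected payment, given $Y=y$, for a finite report $x$ at date $t_i$ against truthful opponents. This does not depend on $\nu_i$. Put
$$u(p(x))=p(x)R_1(x)+(1-p(x))R_0(x).$$
Any two finite signals lie in the support of some $\nu_i$. So Step 1 shows that $u\ge0$, and that $p\mapsto pR_1(x)+(1-p)R_0(x)$ is a supporting line of $u$ at $p(x)$. In particular, $u$ is convex.

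Define $R^{\rm M}$ and $u^{\rm M}$ likewise for the MVP market. Since $R^{\rm M}$ is continuous in $x$, the convex function $u^{\rm M}$ is differentiable. It vanishes at $\pi_1$, as does its derivative.

By Step 1, $u-u^{\rm M}$ has mean zero under every two-point distribution on $(0,1)$ with mean $\pi_1$. Hence $u(p)-u^{\rm M}(p)=\lambda(p-\pi_1)$ for a constant $\lambda$. Since $u\ge0$ near $\pi_1$, we get $\lambda=0$. The supporting lines therefore agree, which gives $R_y(x)=R^{\rm M}_y(x)$.

*Step 3: individual payments.* Fix $y$ and a target profile of the others, and let their dates be those in the target. Let agent $j$ be silent with probability $a_j'$. If his target report $b_j$ is finite, give him that signal with probability $a_je^{b_jY}$ given $Y$. Put all remaining probability on the conclusive signal.

All small positive parameters are valid. So the polynomial $R_y(x)-R_y^{\rm M}(x)$ vanishes on an open set, and hence identically. Substitute $a_j'=1$ for silent targets, and $(a_j,a_j')=(e^{-b_jy},0)$ for the rest. This puts weight one on the target profile and zero on all others. Thus $r_i=r_i^{\rm M}$ there. ∎

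*Proof of Corollary 5.2.* By Theorem 5.1, the proof of Proposition 3.1 applies once we exclude a conclusive report as agent 2's best response to $x$.

Let $L(p)$ be his expected payment for reporting $+\infty$ at that history when $Y\sim p$. The history is on the equilibrium path in other environments, where his signal arrives at date 2 and may take any value. Truthfulness there gives $L(p)\le h_2D(p,p(x))$ for all $p\in(0,1)$.

If equality held at some $p$, then $L$ would be the tangent line at $p$. This gives $L(1)=h_2[S(p,1)-S(p(x),1)]$. An agent with signal $+\infty$ would then prefer a finite report that moves the price above $p$, a contradiction. So $+\infty$ is strictly worse than the correction. The report $-\infty$ is symmetric. ∎

### 5.3 Connection to VCG

In combinatorial auctions, VCG is false-name-proof when the surplus is submodular in the set of bidders [14]. Our impossibility has no such exception. Under the logarithmic rule, the value of conditionally independent signals is submodular, and Theorem 4.1 still applies. Two reports can cancel, and so make each other look indispensable, even when real signals are substitutes.

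We have not determined the best welfare guarantee of a wash-proof market that may overpay by an unbounded factor. Theorem 4.2(a) shows only that, for truthful markets and each $n\ge3$, the worst-case loss is bounded away from zero.

## A Proof of Lemma 2.2

Fix $\nu$ and $q$. The polynomial $\Delta(s)=\Delta(\nu,s)$ is positive on $[0,1)$, so $(\ln\Delta)'$ is bounded above there. Choose $K>0$ above this bound, and define $\kappa$ by $\kappa(0)=0$ and
$$\kappa'(s)=\Delta(q)\exp\Big(\frac K{1-s}-\frac K{1-q}\Big).$$
Then $\kappa',\kappa''>0$, and $\kappa(s)\to\infty$ as $s\to1$. So $F=\kappa^{-1}$ is an access function. The ratio $\kappa'/\Delta$ is strictly increasing and equals $1$ at $q$. Hence $q$ is the unique optimum.

In a socially optimal market, truthful reporting is thus a best response at $(\nu,q)$. Also, the effort $\kappa(q)>0$ maximizes $F(c)\rho_i-c$. This gives $\rho_i=\kappa'(q)=\Delta(q)$.

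Conversely, suppose that payments are real, the market is truthful, and $\rho_i=\Delta$. These properties extend to $q=0$ by continuity. Let the others use an optimal effort $c^*$. Agent $i$'s best utility at effort $c$ is $F(c)\Delta(\nu,F(c^*))-c$. This is concave, with derivative $W'(c^*)/n$ at $c^*$, so $c^*$ is a best response. ∎

## B Proof of Theorem 4.2

**(a)** Suppose instead that, for each $k$, some truthful wash-proof market has in every environment a truthful equilibrium within $1/k$ of $\max W$. By Lemma 4.5, fix $\beta$ such that $2n^2\Gamma(\beta,q)<\Delta(\nu_\beta,q)$ for some $q$. Consider the anonymized tables of these markets for this $\beta$, with rewards $\rho^k$.

Given $a\in\mathcal A$, use the access function of Appendix A. The optimum is unique, so the equilibria correspond to points $a^k\to a$. The agents' first-order conditions give $\rho^k(a^k)\to\Delta(a)$.

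Both $(1-a_\bot)\rho^k$ and $(1-a_\bot)\Delta$ are polynomials in $a$ of degree at most $n$. Choose points of $\mathcal A$ at which the interpolation matrix for such polynomials is invertible. Its inverse is continuous in the points, so $(1-a_\bot)\rho^k\to(1-a_\bot)\Delta$ coefficientwise.

By (2), (A1) and (A2), the values $R^k_y(z;a)$ are then bounded in $k$ for each $a\in\mathcal A$. The lowest-degree term of (4) shows that the linear map from tables to the polynomials $R_y(z;\cdot)$ is injective. So the tables are bounded. A limit table is $1$-admissible and has $\rho=\Delta$ at $(\nu_\beta,q)$. This contradicts Lemma 4.4.

**(b)** The signals are $\pm x$ with $x=\Theta(n^{-1/4})$. At $q=1/2$, the total effort is $(\ln2)/n$. Given $Y$, the sum of the signals has mean of order $\sqrt n$ with the correct sign, and standard deviation $O(n^{1/4})$. So the optimal welfare tends to $H(\pi_1)$.

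In a truthful equilibrium with $q>0$, we have $n^2(1-q)\rho=1$. Lemma 4.4 gives
$$n^{-2}\le\rho\le4Cn^2(1-q\beta)^{n-1}\max H .$$
Hence $nq=O(\log n)$. The sum of the signals then has expected absolute value at most $nqx\to0$. Since $H$ is bounded and continuous, the value of the information tends to $0$. ∎

## C Proof of Proposition 4.7

Treat silence as the report $0$. For finite $b\ge0$, let $g(p)=p/(p+(1-p)e^b)$ and
$$\phi_b(p)=\begin{cases}(p-\frac12)\,(2p-p(b)-g(p)),&0\le p\le\frac12,\\ 0,&\frac12\le p\le p(b),\\ (p-\frac12)\,(p-p(b)),&p(b)\le p\le1.\end{cases}$$
For $b<0$, let $\phi_b(p)=\phi_{-b}(1-p)$.

The function $g$ is convex with $g(1)=1$, so $g'\le2$ on $[0,\frac12]$. On that interval, $\phi_b''=4-2g'+(\frac12-p)g''\ge0$. The left derivative of $\phi_b$ at $\frac12$ is $1-p(b)-p(-b)=0$. It follows that $\phi_b$ is convex and nonnegative, with slopes bounded uniformly in $b$.

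Suppose an agent reports $x$ and the other reports $b$. If $b$ is conclusive, pay him nothing. Otherwise pay him
$$\phi_b(p)+\phi_b'(p)(y-p)\qquad\text{at }p=p(x+b),$$
where $\phi_b'$ is a subgradient, taken to be $0$ on the closed interval between $\frac12$ and $p(b)$. Payments are bounded, and silence pays zero.

The subgradient inequality makes the market truthful. It also shows that each account in an uninformed pair expects at most $\phi_b(\frac12)=0$. So the market is wash-proof.

For truthful reports $x_1,x_2$, let $t_i=p(x_i)-\frac12$ and $t=p(x_1+x_2)-\frac12$. Given both reports, the expected payments are as follows.

- If the signs agree or a report is $0$, the agents get $t(t-t_2)$ and $t(t-t_1)$.
- If the signs differ, the stronger report gets $t(2t-t_1-t_2)$ and the weaker gets $0$. Both get $0$ in a tie.

The total is $t(2t-t_1-t_2)$ in every case, including conclusive reports. Since $\mathbb E[t\mid x_i]=t_i$,
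$$2q\rho=\mathbb E(t-t_1)^2+\mathbb E(t-t_2)^2=2q\Delta .$$
By symmetry $\rho_1=\rho_2=\Delta$, and Lemma 2.2 gives social optimality. ∎
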